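# Sharp Constants for Certifying and Testing Linear Feasibility with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Gangrade, Gopalan, Saligrama and Scott (2024) showed that the feasibility of an unknown linear program in $d$ variables can be tested from $\widetilde O(d^2/\Gamma^2)$ bandit observations, where $\Gamma$ is the signal level. We study how far this bound can be lowered, down to its leading constant. For tests that support a verdict of feasibility with a feasible point, the worst-case cost is exactly $(\tfrac14+o(1))\,d^2/\Gamma^2$, for any subexponential number of constraints. For tests that only return a verdict, it is exactly $(2+o(1))\,d\log K/\Gamma^2$ over domains with $K$ vertices, when $\log d\ll\log K\ll d$ and there are $K^{o(1)}$ constraints. Over unrestricted domains, the constant for a bare verdict lies between $0.09$ and $\tfrac14$, and we relate this gap to bounds on spherical codes. A single test with a fixed action sequence and exponential tails attains the upper bounds. The lower bounds hold for all adaptive tests.

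## 1 Introduction

Methods for constrained bandits presuppose that some action meets the constraints, and many need such an action as input. Gangrade et al. (2024) proposed testing this premise. A tester plays actions $x_t\in\mathcal X\subset\mathbb R^d$, observes $Ax_t$ in noise, and must find the sign of
$$\Gamma=\max_{x\in\mathcal X}\min_{i\le m}(Ax-\alpha)^i .$$
Their test EOGT has mean cost $O(d^2\Gamma^{-2}\log^2(d/|\Gamma|))$ at moderate confidence, with a polynomial tail bound. A tempered variant has exponential tails and mean cost $\widetilde O(d^3/\Gamma^2)$. Their lower bound is $\Omega(d/\Gamma^2)$.

A central point of their paper is that the sharp constants known for such problems describe the limit in which the error probability $\delta$ vanishes while $d$ is fixed. That limit hides the cost of searching the domain. We find sharp constants in the opposite regime, where $d$ is large and the search dominates.

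We distinguish tests that only return a verdict from *certifying* tests, which return a feasible point whenever they declare feasibility. The early stopping rule of Gangrade et al. produces such a point. **The contributions** are as follows, where $K$ is the number of vertices of the domain.

- We construct a certifying test that does not know $\Gamma$ and stops after $(1+o(1))\,d\min\{d/4,\,2\log K\}/\Gamma^2$ rounds, with exponential tails (Theorem 3). It rests on a dimension-free geometric lemma that halves the selection bias of empirical maximisation for all constraints at once.
- We show that no adaptive certifying test improves the constant $\tfrac14$, and that no reliable test of any kind improves the constant $2$ (Theorem 4).
- For verdicts on unrestricted domains, we prove a lower bound with constant $\varphi^{-5}=0.0901\ldots$, where $\varphi$ is the golden ratio. We do not determine the exact constant in this case. We show that reaching $0.185$ with our sampling rule would improve the Kabatiansky–Levenshtein exponent for kissing numbers (Proposition 6).

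The table gives $\Gamma^2$ times the minimax cost, up to factors $1+o(1)$. Corollary 5 states the conditions.

| Domains | Verdict only | Certifying |
|---|---|---|
| $\log d\ll\log K\ll d$ | $2d\log K$ | $2d\log K$ |
| $K\ge 2^{d/2}$, or unrestricted | between $\varphi^{-5}d^2$ and $d^2/4$ | $d^2/4$ |

### 1.1 Related Work

**Feasibility testing.** Kaufmann et al. (2018) found sharp constants as $\delta\to0$ for one constraint and finitely many independent arms. The linear problem is due to Gangrade et al. (2024).

**Value estimation.** With one constraint, testing is close to estimating the optimal value of a linear bandit to accuracy $\gamma$. Maiti et al. (2026) do this on the ball with $O(d\log(1/\delta)/\gamma^2)$ samples. Meisami (2026) shows that the cube costs $\Theta(d^2/(\gamma^2\log d))$, gives an upper bound with main term $2d^2/\gamma^2$ for every domain, and asks whether any domain is harder than the cube. The priors in §4 show that some are. Blanchard et al. (2018) study the related nonadaptive problem of testing a convex hypothesis. The lower bounds for the cube and the orthant in the last two papers use moment matching, and are a logarithmic factor or more from the general upper bounds.

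**Finding a good action.** Finding a $\gamma$-optimal action costs $\Theta(d^2/\gamma^2)$ in the worst case, and $O(d\log K/\gamma^2)$ with $K$ actions (see Shamir, 2015; Maiti et al., 2026). These results leave constant factors open. Hassidim et al. (2020) study leading constants for independent arms.

**Techniques.** Our lower bound builds on soft covering (Wyner, 1975; Han and Verdú, 1993), which says that a random codebook of rate above capacity simulates the distribution it was drawn from. Cuff (2016) gives a version strong enough to support union bounds. We need a version that holds against adaptive testers who know the codebook. The geometric lemma combines a descent argument familiar from core-sets (Bădoiu and Clarkson, 2003) with the idea of representative families (Monien, 1985). Proposition 6 splits a packing into two classes, as in lower bounds for estimating smooth functionals (Nemirovski, 2000).

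## 2 Definitions and Problem Statement

*Notation.* Norms are Euclidean and logarithms are natural. Superscripts index rows. The letter $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants depending only on $\varepsilon$.

**Setting.** The tester knows a tolerance $\alpha\in\mathbb R^m$ and a compact subset $\mathcal X$ of the unit ball that spans $\mathbb R^d$. The matrix $A\in\mathbb R^{m\times d}$ is unknown, with $\|A^i\|\le1$. Playing $x_t\in\mathcal X$ returns $S_t=Ax_t+\zeta_t$, where $\zeta_t$ is centred and $1$-subGaussian given the past and $x_t$. Write
$$f(x)=\min_i(Ax-\alpha)^i,\qquad \Gamma=\max_{x\in\mathcal X}f(x)=f(x^*).$$
The instance is feasible if $\Gamma\ge0$. We say that $\mathcal X$ has *at most $K$ vertices* if its convex hull has at most $K$ extreme points, and we allow $K=\infty$.

A **test** consists of an action rule, a stopping time $\tau$ and a verdict. All three may be adaptive and randomised.

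**Definition 1.** Let $\delta\in(0,\frac12]$. A test is *reliable* if, on every instance, it stops with the wrong verdict with probability at most $\delta$. A test is *certifying* if it accompanies each verdict of feasibility with a point $\hat x\in\mathcal X$ and, on every instance, the probability that it returns a wrong verdict or a point with $f(\hat x)<0$ is at most $\delta$.

**Minimax costs.** For $\gamma\in(0,1]$, let
$$T_{\rm rel}=\sup_{\mathcal X,\alpha}\ \inf_{\text{reliable tests}}\ \sup_{\text{instances with }|\Gamma|\ge\gamma}\mathbb E[\tau],$$
where $\mathcal X$ ranges over domains with at most $K$ vertices. Define $T_{\rm cert}\ge T_{\rm rel}$ in the same way for certifying tests. Our bounds use
$$D=\min\{d/4,\ 2\log K\},\qquad L(\eta)=\log\frac{md\log(e/\gamma)}{\eta}.$$

## 3 A Feasibility Test Based on Shortlists

### 3.1 Motivation

After $t$ rounds of an optimal design, and in suitable coordinates, each row of $A$ is estimated with an error $z$ of norm about $d/\sqrt t$. This error is nearly orthogonal to any fixed action, including $x^*$. The empirical maximiser, however, can align with $z$ and so fall short of the optimum by the whole of $d/\sqrt t$. Relying on it leads to a cost of $d^2/\Gamma^2$.

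We can afford more than one candidate, because a small fresh sample evaluates $e^{o(d)}$ actions accurately. So consider the set $\mathcal S$ of actions that look at least as good as $x^*$. Suppose that $p$ is the projection of $x^*$ onto the span of a few known directions. Then $p$ lies on the sphere with diameter $[0,x^*]$, so $z\perp x^*$ gives $z\cdot p\le\|z\|/2$. If many points of $\mathcal S$ surround $p$ in nearly orthogonal directions, most of them inherit this bound. If not, a few of them lead to a better approximation of $x^*$. The next lemma, proved in §A, makes this dichotomy precise.

**Lemma 2 (Shortlists).** For $\varepsilon\in(0,1]$ and $m\ge1$ there is a number $\Lambda\le(2m)^{C_\varepsilon}$ with the following property. Every nonempty subset $\mathcal S$ of the unit ball has a subset $\mathcal L$ of size at most $\Lambda$ such that, for all $x\in\mathcal S$ and all vectors $z_1,\dots,z_m$, some $y\in\mathcal L$ satisfies
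$$z_i\cdot y\le\tfrac12\,z_i\cdot x+\big(\tfrac12+\varepsilon\big)\|z_i\|\qquad\text{for every } i.$$

The list is chosen before $x$ and the $z_i$. Its size does not depend on $d$, and $\mathcal S$ need not be convex.

### 3.2 Background on Optimal Design

Fix $\varepsilon\le\frac12$ with $1/\varepsilon$ an integer. By Kiefer and Wolfowitz (1960), some distribution on $\mathcal X$ has a second moment matrix $V$ with $x^\top V^{-1}x\le d$ for all $x\in\mathcal X$. Draw $b_1,\dots,b_N$ from it independently, and put $W=\sum_k b_kb_k^\top$. By the matrix Chernoff bound (Tropp, 2012), $W\succeq(1-\varepsilon)NV$ except with probability $de^{-\varepsilon^2N/(2d)}$. Hence we may fix a *block* $b_1,\dots,b_N$, with $N\le\lceil2\varepsilon^{-2}d\log(2d)\rceil$, such that
$$\tilde x:=\sqrt{(1-\varepsilon)N/d}\;W^{-1/2}x\quad\text{satisfies}\quad\|\tilde x\|\le1\quad\text{for all }x\in\mathcal X.\tag{1}$$

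### 3.3 The Shortlist Test

The test plays this block repeatedly. Let $n_1=\varepsilon^{-2}$ and $n_{j+1}=\lceil(1+\varepsilon)n_j\rceil$. Put $\Lambda'=(1+2/\varepsilon)\Lambda$ and
$$\sigma_j=\sqrt{\frac{d}{(1-\varepsilon)n_jN}},\qquad \beta=(1+3\varepsilon)\sqrt D,\qquad u_j(\eta)=\frac1\varepsilon\sqrt{2\log\frac{12m\Lambda'j^2}{\eta}}.$$

**Algorithm 1.** For epochs $j=1,2,\dots$:

1. *(Training.)* Bring the total number of training blocks to $n_j$. Let $\hat f$ be $f$ with $A$ replaced by its least squares estimate from these blocks.
2. *(Shortlisting.)* For $\ell=0,\dots,2/\varepsilon$, put $h_\ell=\max_{\mathcal X}\hat f-\ell\varepsilon\sigma_j\sqrt D$, and apply Lemma 2 to $\{\tilde x:x\in\mathcal X,\ \hat f(x)\ge h_\ell\}$. Let $\mathcal L_j\subset\mathcal X$ collect the corresponding actions.
3. *(Validation.)* Play $\lceil\varepsilon^2n_j\rceil$ fresh blocks, and form the estimate $\check f$ from these alone. Let $y_j$ maximise $\check f$ over $\mathcal L_j$, and put $\mathscr T_j=\check f(y_j)$.
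4. *(Stopping.)* If $\mathscr T_j>\sigma_ju_j(\delta)$, declare feasibility and return $y_j$. If $\mathscr T_j<-\sigma_j(\beta+4u_j(\delta))$, declare infeasibility.

The following guarantee is proved in §B.

**Theorem 3.** Algorithm 1 is certifying. If $|\Gamma|\ge\gamma$, then for every $\eta\in(0,\delta]$,
$$\mathbb P\Big(\tau>\frac d{\gamma^2}\big[(1+C\varepsilon)D+C_\varepsilon L(\eta)\big]\Big)\le\eta .$$
Consequently $\mathbb E[\tau]\le d\gamma^{-2}\big[(1+C\varepsilon)D+C_\varepsilon L(\delta)\big]$.

**Implications.** The leading term is at most $(1+C\varepsilon)d^2/(4\gamma^2)$, and the tail decays exponentially on the scale $d/\gamma^2$. One test thus improves the mean bound of EOGT and keeps the tail behaviour of its tempered variant. The number of constraints and the ignorance of $\Gamma$ enter only through $L$.

## 4 Minimax Lower Bounds

The hard instances have one constraint and independent $\mathcal N(0,1)$ noise. Their domain is a polytope, so they are linear programs in the usual sense.

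**Theorem 4.** Let $K=K_d\le2^{d/2}$ be integers with $\log K/\log d\to\infty$, and put $s=\sqrt{1-K^{-2/d}}$. For every $\varepsilon>0$ and all large $d$, there is a polytope $\mathcal X$ with at most $K$ vertices for which the following hold, for all $\gamma\in(0,\frac14]$ and all $\delta$.

(a) For a suitable $\alpha$, every certifying test has an instance with $\Gamma\ge\gamma$ on which
$$\mathbb P\Big(\tau\le(1-\varepsilon)\,s^2(1-s^2)\,\frac{d^2}{\gamma^2}\Big)\le\delta+\varepsilon .$$

(b) For a suitable $\alpha$, every reliable test has an instance with $\Gamma\ge\gamma$ on which
$$\mathbb P\Big(\tau\le(1-\varepsilon)\,\frac{s^2(1-s)}{1+s}\,\frac{d^2}{\gamma^2}\Big)\le2\delta+\varepsilon .$$
For another $\alpha$, the same holds with $\Gamma\le-\gamma$ in place of $\Gamma\ge\gamma$.

We outline the argument here and give the proof in §C. The vertices are $K$ random unit vectors, and the constraint is about $r$ times one of them. Suppose the constraint were instead a Gaussian vector of norm about $r$. Then $T$ rounds would reveal at most $\frac d2\log(1+r^2T/d^2)$ nats about it. This stays below $\log K$ until
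$$T\approx\frac{s^2}{1-s^2}\cdot\frac{d^2}{r^2}.$$
We show that until then no test can tell the two priors apart. The optimal value is about $r$ under the first and at most about $rs$ under the second, which gives (b).

For (a), we show that no tester can steer its posterior mean towards a vertex, even though it knows them all. The best action it can name then has value at most about $rs^2$.

**Corollary 5.** Let $d\to\infty$ and $\delta\to0$, with $\gamma\le\frac14$ and $L(\delta)=o(D)$.

(i) If $K\ge2^{d/2}$, including $K=\infty$, then
$$T_{\rm cert}=\big(\tfrac14+o(1)\big)\frac{d^2}{\gamma^2},\qquad T_{\rm rel}\ge\big(\varphi^{-5}-o(1)\big)\frac{d^2}{\gamma^2}.$$

(ii) If $\log K=o(d)$, then $T_{\rm rel}$ and $T_{\rm cert}$ both equal $(2+o(1))\,d\log K/\gamma^2$.

*Proof.* The upper bounds follow from Theorem 3, as $\varepsilon$ is arbitrary. Theorem 4 extends to $m$ constraints by adding zero rows with tolerance $-1$. For (i), apply part (a) with $\lfloor2^{d/2}\rfloor$ vertices, so that $s^2\to\frac12$. Apply part (b) with $\lfloor\varphi^{d/2}\rfloor$ vertices, so that $s\to1/\varphi$ and $s^2(1-s)/(1+s)\to\varphi^{-5}$. For (ii), apply part (b) and note that $s^2\sim2\log K/d\to0$. ∎

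The same proofs give the constants $\frac14$ and $2$ for finding a $\gamma$-optimal action in a linear bandit. Indeed, Lemma 7 below bounds the suboptimality of $y_j$, and the proof of (a) uses only that the returned point is feasible when $\Gamma\ge\gamma$.

### 4.1 The Remaining Gap and Spherical Codes

Let $\mathsf M(d,s)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $s$. Call a test *cyclic* if it plays $e_1,\dots,e_d$ in rotation. On a domain containing these vectors they form a block satisfying (1), so Algorithm 1 can be taken to be cyclic.

**Proposition 6.** Fix $s\in(0,1)$, $0<\gamma\le(1-s)/2$, $\delta<\frac13$ and $\kappa>0$, and let $m=1$. Suppose that for all large $d$, every domain containing $e_1,\dots,e_d$ and every $\alpha$ admit a reliable cyclic test with $\mathbb P(\tau>\kappa d^2/\gamma^2)\le\delta$ whenever $\Gamma\ge\gamma$. Then
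$$\limsup_{d\to\infty}\mathsf M(d,s)^{2/d}\le1+\frac{\kappa}{(1-s)^2}.$$

The proof is in §D. At $s=\frac12$, Theorem 3 recovers the bound $2^{d/2+o(d)}$ of Rankin (1955) on the kissing number. A cyclic test with $\kappa=0.185$ would give $2^{0.3996d}$, below the bound $2^{0.401d}$ of Kabatiansky and Levenshtein (1978). Cyclic tests with $\kappa$ approaching $\varphi^{-5}$ would show that the classical lower bound $(1-s^2)^{-d/2+o(d)}$ (Shannon, 1959) has the right exponent at $s=1/\varphi$.

## 5 Discussion

For certifying tests, the bound of Gangrade et al. can be lowered to $d^2/(4\Gamma^2)$ and no further. In the worst case, adaptive sampling does not improve this constant, and subexponentially many constraints do not worsen it.

These results are asymptotic. The constant $C_\varepsilon$ is large, and we do not propose Algorithm 1 as a practical procedure. Two cases remain open. One is the constant for bare verdicts on unrestricted domains. The other is the range $K=e^{\Theta(d)}$ below $2^{d/2}$, where we do not know whether the curve $s^2(1-s^2)$ of Theorem 4(a) is attained.

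## References

- M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.*, 1993.
- M. Bădoiu and K. Clarkson. Smaller core-sets for balls. *SODA*, 2003.
- G. Blanchard, A. Carpentier and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.*, 2018.
- P. Cuff. Soft covering with high probability. *ISIT*, 2016.
- A. Gangrade, A. Gopalan, V. Saligrama and C. Scott. Testing the feasibility of linear programs with bandit feedback. arXiv:2406.15648, 2024.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- A. Hassidim, R. Kupfer and Y. Singer. An optimal elimination algorithm for learning a best arm. *NeurIPS*, 2020.
- D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
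- G. Kabatiansky and V. Levenshtein. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.*, 1978.
- E. Kaufmann, W. Koolen and A. Garivier. Sequential test for the lowest mean: from Thompson to Murphy sampling. *NeurIPS*, 2018.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- A. Meisami. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.
- B. Monien. How to find long paths efficiently. *Ann. Discrete Math.*, 1985.
- A. Nemirovski. *Topics in Non-parametric Statistics*. Saint-Flour lectures, Springer, 2000.
- R. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 1955.
- O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.
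- C. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.*, 1959.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

## A Proof of the Shortlist Lemma

Put $\theta=\varepsilon^2/8$, $k=\lceil4m/\theta\rceil$ and $h=\lfloor4/\theta^2\rfloor$.

**Construction.** For a point $p$ of the unit ball, build a sequence $F(p)=(y_1,y_2,\dots)$ in $\mathcal S$, with repetitions allowed, such that
$$(y_a-p)\cdot(y_b-p)\le\theta\qquad(a\ne b).\tag{2}$$
Extend it until it has length $k$ or cannot be extended. For the compact sets used in Algorithm 1, choosing the lexicographically first admissible point makes this rule measurable.

Form a tree of depth $h$ with root $0$, in which the children of $p$ are
$$p+\tfrac\theta4(y-p),\qquad y\in F(p)\cup\{0\}.$$
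All nodes lie in the unit ball. Let $\mathcal L$ consist of the entries of $F(p)$ over all nodes $p$. Then $|\mathcal L|\le\Lambda:=(k+1)^{h+1}\le(2m)^{C_\varepsilon}$.

**Finding a good node.** Fix $x\in\mathcal S$ and start at the root. If some $y\in F(p)\cup\{0\}$ has $(x-p)\cdot(y-p)>\theta$, move to the corresponding child $p'$. Since $\|y-p\|\le2$,
$$\|x-p'\|^2<\|x-p\|^2-\tfrac{\theta^2}2+\tfrac{\theta^2}4=\|x-p\|^2-\tfrac{\theta^2}4 .$$
The squared distance starts at no more than $1$, so at most $h$ moves occur. We end at a node $p$ with
$$(x-p)\cdot(y-p)\le\theta\qquad\text{for all }y\in F(p)\cup\{0\}.$$
Thus $x$ could be appended to $F(p)$ without violating (2), so $F(p)$ has length $k$. Taking $y=0$ also gives
$$\|p-x/2\|^2=\|p\|^2-p\cdot x+\tfrac14\|x\|^2\le\tfrac14+\theta\le\big(\tfrac12+\tfrac\varepsilon2\big)^2.\tag{3}$$

**Finding a good entry.** Call an entry $y_a$ of $F(p)$ *bad for $i$* if $z_i\cdot(y_a-p)>\frac\varepsilon2\|z_i\|$. Suppose that $q\ge1$ entries are bad for $i$, and let $\bar y$ be their mean. By Cauchy–Schwarz and (2),
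$$2\theta=\varepsilon^2/4<\|\bar y-p\|^2\le4/q+\theta ,$$
so $q<4/\theta$. Fewer than $4m/\theta\le k$ entries are therefore bad for some $i$. Any other entry $y$ satisfies, by (3),
$$z_i\cdot(y-x/2)=z_i\cdot(y-p)+z_i\cdot(p-x/2)\le(\tfrac12+\varepsilon)\|z_i\|\qquad\text{for all } i.\qquad∎$$

## B Analysis of the Shortlist Test

### B.1 Behaviour in One Epoch

For the analysis, let the epochs continue after the test stops.

**Lemma 7.** For every $j$ and $u>0$, with probability at least $1-6m\Lambda'e^{-\varepsilon^2u^2/2}$,
$$\Gamma-\sigma_j(\beta+4u)\le\mathscr T_j\le f(y_j)+\sigma_ju.\tag{4}$$

*Proof.* Write $\sigma=\sigma_j$. Let $Z^i=(n_jW)^{-1/2}\sum_tx_t\zeta_t^i$, where the sum is over the training rounds so far. The training estimate $\hat A$ satisfies $((\hat A-A)x)^i=\sigma Z^i\cdot\tilde x$, so
$$f(x)\ge\hat f(x)-\sigma\max_iZ^i\cdot\tilde x.\tag{5}$$

The training rounds and their actions are deterministic. Hence $\mathbb Ee^{\lambda\cdot Z^i}\le e^{\|\lambda\|^2/2}$ for all $\lambda$. Such a vector satisfies $\mathbb P(\|Z^i\|^2>d+2\sqrt{dt}+2t)\le e^{-t}$ (Hsu et al., 2012). Together with scalar tail bounds, this shows that the following hold for all $i$, except with probability $4me^{-u^2/2}$:
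$$|Z^i\cdot\tilde x^*|\le u,\qquad\|Z^i\|\le\sqrt d+u,\qquad\max_{x\in\mathcal X}Z^i\cdot\tilde x\le\sqrt{2\log K}+u.\tag{6}$$
On this event, $\hat f(x^*)\ge\Gamma-\sigma u$, and $Z^i\cdot\tilde x\le2\sqrt D+u$ for all $i$ and $x$. We claim that some $y\in\mathcal L_j$ has
$$f(y)\ge\Gamma-\sigma(\beta+3u).\tag{7}$$

*Case 1: $\hat f(x^*)<h_{2/\varepsilon}=\max\hat f-2\sigma\sqrt D$.* Take $y$ from the list for $\ell=0$, so that $\hat f(y)=\max\hat f$. By (5),
$$f(y)\ge\max\hat f-\sigma(2\sqrt D+u)>\hat f(x^*)-\sigma u\ge\Gamma-2\sigma u .$$

*Case 2: $\hat f(x^*)\ge h_{2/\varepsilon}$.* Let $\ell$ be least with $h_\ell\le\hat f(x^*)$. Then $h_\ell\ge\Gamma-\sigma(u+\varepsilon\sqrt D)$. If $D=d/4$, apply Lemma 2 at level $\ell$ with $x=\tilde x^*$ and $z_i=Z^i$. It gives a listed $y$ with $\hat f(y)\ge h_\ell$ and
$$\max_iZ^i\cdot\tilde y\le\tfrac u2+(\tfrac12+\varepsilon)(\sqrt d+u)\le(1+2\varepsilon)\sqrt D+2u .$$
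If instead $D=2\log K$, every $y$ in that list satisfies the final bound by (6). In both cases (5) gives (7).

The list $\mathcal L_j$ is fixed before validation and has at most $\Lambda'$ elements. Given the past, the validation error of each row at each listed action is subGaussian with variance proxy at most $\sigma^2/\varepsilon^2$. So $|\check f-f|\le\sigma u$ on $\mathcal L_j$, except with probability $2m\Lambda'e^{-\varepsilon^2u^2/2}$. With (7), this proves (4). ∎

### B.2 Reliability and the Stopping Time

*Proof of Theorem 3.* With $u=u_j(\eta)$, the failure probability in Lemma 7 is at most $\eta/(2j^2)$. So with probability at least $1-\delta$, (4) holds in every epoch with $u=u_j(\delta)$. On that event a declaration of feasibility implies $f(y_j)>0$, and a declaration of infeasibility implies $\Gamma<0$. The test is therefore certifying.

Now fix $\eta\le\delta$. Let $J$ be the first $j$ with $\sigma_j(\beta+5u_j(\eta))<\gamma$. With probability at least $1-\eta$, (4) holds in epoch $J$ with $u=u_J(\eta)\ge u_J(\delta)$. If $\Gamma\ge\gamma$, it gives $\mathscr T_J>\sigma_Ju$. If $\Gamma\le-\gamma$, it gives $\mathscr T_J\le\Gamma+\sigma_Ju<-\sigma_J(\beta+4u)$. In either case the test stops by epoch $J$, and
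$$\tau\le N\Big(n_J+\sum_{j\le J}2\varepsilon^2n_j\Big)\le(1+4\varepsilon)n_JN .$$

It remains to bound $n_JN$. If $J=1$, then $n_JN\le C_\varepsilon d\log(2d)\le C_\varepsilon dL(\eta)/\gamma^2$. If $J>1$, then $n_J\le(1+2\varepsilon)n_{J-1}$, and the minimality of $J$ gives
$$n_JN\le\frac{1+2\varepsilon}{1-\varepsilon}\cdot\frac d{\gamma^2}\big(\beta+5u_J(\eta)\big)^2\le\frac d{\gamma^2}\Big[(1+C\varepsilon)D+C_\varepsilon\log\frac{mJ}\eta\Big].$$
Here we used $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$. Since $n_J\ge(1+\varepsilon)^{J-1}$ and $D\le d$, the display forces $J\le C_\varepsilon\log(md/(\gamma\eta))$. Hence $\log J\le C_\varepsilon L(\eta)$, which proves the tail bound. Integrating it gives the bound on the mean. ∎

## C Proof of the Lower Bounds

Fix $\varepsilon\le1/200$. We prove Theorem 4 with $C\varepsilon$ in place of $\varepsilon$, which suffices. Every $o(1)$ below depends only on $\varepsilon$ and the sequence $K_d$.

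Put $n=ds^2$. Since $s^2\le\frac12$ and $2\log K=-d\log(1-s^2)$, we have $\log K\le n\le d$.

### C.1 The Domain

Let $\nu=\mathcal N(0,I/d)$. Draw $c_1,\dots,c_K$ independently from $\nu$, and let $\nu_K$ be their empirical distribution. Put
$$v_k=c_k/\|c_k\|,\qquad\mathcal X=\operatorname{conv}\{v_1,\dots,v_K\}.$$
For large $d$, this domain spans $\mathbb R^d$ almost surely. Let $\mathcal F$ be the class of sets $\{p_1>0,\ p_2>0\}$, where $p_1,p_2$ are polynomials of degree at most two. Put $\xi=\sqrt{8d^2\log K/K}$.

**Lemma 8.** For large $d$, the $c_k$ can be chosen so that:

1. $\nu_K(F)\ge\nu(F)-\xi\sqrt{\nu(F)}$ for every $F\in\mathcal F$.
2. For every unit vector $u$, at most $d^2$ indices $k$ have $v_k\cdot u\ge s+\varepsilon$.
3. The shell $\mathcal B=\{1-\varepsilon<\|c\|<1+\varepsilon\}$ has $\nu_K(\mathcal B)=1-o(1)$. The set $\mathcal B_0=\{c\in\mathcal B:\max_kv_k\cdot c\le s+2\varepsilon\}$ has $\nu(\mathcal B_0)=1-o(1)$.

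*Proof.* By the relative deviation inequality of Vapnik (Anthony and Shawe-Taylor, 1993), item 1 fails with probability at most $4\Pi(2K)e^{-K\xi^2/4}$, where $\Pi$ is the growth function of $\mathcal F$. Positivity sets of quadratics have VC dimension at most $\binom{d+2}2$, so $\Pi(2K)\le(2K+1)^{(d+1)(d+2)}$. Since $e^{-K\xi^2/4}=K^{-2d^2}$, the failure probability is $o(1)$.

For $v$ uniform on the sphere, a unit vector $u$ and $t\in[0,1]$, we use the standard cap bound
$$\mathbb P(v\cdot u\ge t)\le\tfrac12(1-t^2)^{(d-1)/2}.\tag{8}$$
At $t=s$ this is at most $1/K$. For fixed $u$, the probability that at least $d^2$ indices have $v_k\cdot u\ge s$ is thus at most $\binom K{d^2}K^{-d^2}\le1/(d^2)!$. A union bound over an $\varepsilon$-net of the sphere of size $(3/\varepsilon)^d$ gives item 2 with probability $1-o(1)$.

For item 3, note that $\mathcal B\in\mathcal F$, $\nu(\mathcal B)\to1$ and $\xi\to0$. So item 1 gives the first claim. Next, $1-(s+\varepsilon)^2\le(1-s^2)(1-\varepsilon^2)$. By (8) and a union bound, $c\sim\nu$ satisfies $\max_kv_k\cdot c\le(s+\varepsilon)\|c\|$ except with probability $(1-\varepsilon^2)^{(d-1)/2}$. Finally, $(s+\varepsilon)(1+\varepsilon)\le s+2\varepsilon$. ∎

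Fix such $c_1,\dots,c_K$. The tester may know them.

### C.2 Adaptive Sampling under the Gaussian Prior

Given $r>0$, let $A=rc^\top$ and
$$T=\Big\lfloor(1-\varepsilon)\frac{s^2}{1-s^2}\cdot\frac{d^2}{r^2}\Big\rfloor.\tag{9}$$
Run any test for $T$ rounds, continuing with a fixed action if it stops early. Let $H_t$ be the history, including the tester's random seed. Write $\mathbf Q$ for the law of $(c,H_T)$ when $c\sim\nu$, and $\mathbf P$ for its law when $c\sim\nu_K$. Expectations in §§C.2–C.4 are under $\mathbf Q$.

Under $\mathbf Q$, the posterior of $c$ given $H_t$ is $\mathcal N(\mu_t,\Sigma_t/d)$, where $\Sigma_t^{-1}=I+\frac{r^2}d\sum_{l\le t}x_lx_l^\top$. Gaussian conditioning gives
$$\mu_t=\mu_{t-1}+\frac{U_tw_t}{\sqrt d},\qquad\Sigma_t=\Sigma_{t-1}-w_tw_t^\top,\qquad w_t=\frac{r\,\Sigma_{t-1}x_t}{\sqrt{d+r^2x_t^\top\Sigma_{t-1}x_t}} .$$
Here $w_t$ is determined by $H_{t-1}$, and $U_t$ is standard normal given $H_{t-1}$. In particular, $\sum_tw_tw_t^\top=I-\Sigma_T\preceq I$.

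By (9), the eigenvalues of $\Sigma_T^{-1}$ have mean at most $(1-\varepsilon s^2)/(1-s^2)$. Concavity of $1-1/x$ and of $\log x$ then gives, on every trajectory,
$$\sum_t\|w_t\|^2=\operatorname{tr}(I-\Sigma_T)\le n,\qquad-\log\det\Sigma_T\le2\log K-\varepsilon n.\tag{10}$$

Let $g_H$ be the density of the posterior given $H=H_T$ with respect to $\nu$. Put $M=Ke^{-\varepsilon n/4}$.

**Lemma 9.** We have $\mathbf Q(\max_{t\le T}\|\mu_t\|>s+\varepsilon)=o(1)$ and $\mathbf Q(g_H(c)>M)=o(1)$.

*Proof.* The process $\Phi_t=d\|\mu_t\|^2-\operatorname{tr}(I-\Sigma_t)$ is a martingale started at $0$, with increments
$$2\sqrt d\,(\mu_{t-1}\cdot w_t)U_t+\|w_t\|^2(U_t^2-1).$$
In particular $d\,\mathbb E\|\mu_T\|^2\le n$. Jensen's inequality gives $\mathbb E(\mu_{t-1}\cdot w_t)^2\le\mathbb E(\mu_T\cdot w_t)^2$. Using $\sum_tw_tw_t^\top\preceq I$, we obtain
$$\mathbb E\Phi_T^2=\mathbb E\sum_t\big[4d(\mu_{t-1}\cdot w_t)^2+2\|w_t\|^4\big]\le4d\,\mathbb E\|\mu_T\|^2+2n\le6n .$$
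By Doob's inequality, $\max_t\Phi_t\le\varepsilon^2d$ except with probability $6/(\varepsilon^4d)$. On that event $\|\mu_t\|^2\le s^2+\varepsilon^2$ for all $t$, which proves the first claim.

For the second, write $c=\mu_T+\Sigma_T^{1/2}G/\sqrt d$, where $G$ is standard normal given $H$. Then
$$2\log g_H(c)=-\log\det\Sigma_T+d\|c\|^2-\|G\|^2=-\log\det\Sigma_T+\Phi_T+R,$$
where
$$R=2\sqrt d\,\mu_T^\top\Sigma_T^{1/2}G-G^\top(I-\Sigma_T)G+\operatorname{tr}(I-\Sigma_T).$$
Given $H$, the variable $R$ is centred, with variance at most $4d\|\mu_T\|^2+2n$. Hence $\mathbb E(\Phi_T+R)^2\le12n$. By (10), $g_H(c)>M$ requires $\Phi_T+R>\varepsilon n/2$. This has probability at most $48/(\varepsilon^2n)=o(1)$. ∎

### C.3 Soft Covering for All Tests at Once

**Lemma 10.** Let $E$ be an event whose sections $E_h=\{c:(c,h)\in E\}$ are each empty, an open halfspace, or all of $\mathbb R^d$. Then $\mathbf P(E)\ge\mathbf Q(E)-o(1)$. In particular, the laws of $H_T$ under $\mathbf P$ and $\mathbf Q$ differ by $o(1)$ in total variation.

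*Proof.* By Bayes' rule, for every $c$ the law of the history given $c$ has density $h\mapsto g_h(c)$ with respect to its law under $\mathbf Q$. Therefore
$$\mathbf P(E)=\mathbb E\int_{E_H}g_H\,d\nu_K .$$
Since $\log g_h$ is a quadratic polynomial, $E_h\cap\{g_h>u\}$ belongs to $\mathcal F$ for every $u>0$. By Lemma 8(1),
$$\int_{E_h}g_h\,d\nu_K\ge\int_0^M\nu_K(E_h\cap\{g_h>u\})\,du\ge\int_{E_h}\min(g_h,M)\,d\nu-\xi\int_0^M\sqrt{\nu(g_h>u)}\,du .$$
The last integral is at most $\sqrt M$, by Cauchy–Schwarz and $\int g_h\,d\nu=1$. Averaging over $h$ gives
$$\mathbf P(E)\ge\mathbf Q(E)-\mathbf Q(g_H(c)>M)-\xi\sqrt M .$$
The second term is $o(1)$ by Lemma 9. For the third, $\xi^2M\le8d^3K^{-\varepsilon/4}=o(1)$, because $\log K/\log d\to\infty$. ∎

### C.4 The Posterior Mean Cannot Be Steered

The posterior mean $\mu_T$ depends on the vertices through the tester's choices, so we cannot treat it as independent of them. We show instead that few vertices are ever promising, and that each of those is very unlikely to improve further.

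**Lemma 11.** Every $\hat x\in\mathcal X$ determined by $H_T$ satisfies $\mathbf Q(\hat x\cdot c<s^2+6\varepsilon)=1-o(1)$.

*Proof.* By (10), $\sum_t\mathbb E\|\mu_t-\mu_{t-1}\|^4=3d^{-2}\,\mathbb E\sum_t\|w_t\|^4\le3/d$. Together with Lemma 9, this shows that with probability $1-o(1)$,
$$\|\mu_t-\mu_{t-1}\|\le\varepsilon\quad\text{and}\quad\|\mu_t\|\le s+\varepsilon\qquad\text{for all }t\le T.\tag{11}$$

Define stopping times by $t_0=0$ and
$$t_{j+1}=\min\{t\in(t_j,T]:\|\mu_t-\mu_{t_j}\|>\varepsilon\},$$
with $\min\emptyset=\infty$. Martingale increments are orthogonal and $\mathbb E\|\mu_T\|^2\le1$. So the expected number of $j\ge1$ with $t_j<\infty$ is at most $\varepsilon^{-2}$.

Put $a=(s+\varepsilon)^2\le s^2+2\varepsilon$. Call a pair $(j,k)$ *promising* if
$$t_j<\infty,\qquad\|\mu_{t_j}\|\le s+\varepsilon,\qquad v_k\cdot\mu_{t_j}\ge a .$$
No pair with $j=0$ is promising. By Lemma 8(2), each $j$ belongs to at most $d^2$ promising pairs. The expected number of promising pairs is thus at most $d^2/\varepsilon^2$.

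Whether $(j,k)$ is promising is determined by $H_{t_j}$. Given $H_{t_j}$, the variable $v_k\cdot(c-\mu_{t_j})$ is centred Gaussian with variance at most $1/d$. Its conditional expectation given $H_T$ is $v_k\cdot(\mu_T-\mu_{t_j})$. By Jensen's inequality and a Chernoff bound, the latter exceeds $\varepsilon$ with conditional probability at most $e^{-\varepsilon^2d/2}$. So, except with probability $d^2\varepsilon^{-2}e^{-\varepsilon^2d/2}=o(1)$,
$$v_k\cdot(\mu_T-\mu_{t_j})\le\varepsilon\qquad\text{for every promising pair }(j,k).\tag{12}$$

Assume (11) and (12), and fix $k$. If $v_k\cdot\mu_{t_j}<a$ at every finite $t_j$, then $v_k\cdot\mu_T<a+\varepsilon$. Otherwise take the first $j$ with $v_k\cdot\mu_{t_j}\ge a$. By (11), the pair $(j,k)$ is promising and $\|\mu_{t_j}-\mu_{t_{j-1}}\|\le2\varepsilon$. Then (12) gives $v_k\cdot\mu_T\le a+3\varepsilon$.

By convexity, $\hat x\cdot\mu_T\le s^2+5\varepsilon$ with probability $1-o(1)$. Finally, given $H_T$, the variable $\hat x\cdot(c-\mu_T)$ is centred Gaussian with variance at most $1/d$. It is below $\varepsilon$ with probability $1-o(1)$. ∎

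### C.5 Proof of Theorem 4

In both parts, $\gamma\le\frac14$ and $\varepsilon\le1/200$ ensure $r(1+\varepsilon)\le1$. So every $c\in\mathcal B$ gives an admissible instance.

**Part (a).** Take
$$r=\frac\gamma{1-s^2-7\varepsilon},\qquad\alpha=r(s^2+6\varepsilon).$$
Each $c_k\in\mathcal B$ gives $\Gamma\ge r(1-\varepsilon)-\alpha=\gamma$.

Let $E$ be the event that $\tau>T$, or that the test stops by time $T$ and either declares infeasibility or returns $\hat x$ with $r\,\hat x\cdot c<\alpha$. Lemma 11 gives $\mathbf Q(E)=1-o(1)$, so Lemma 10 gives $\mathbf P(E)=1-o(1)$. Since $\nu_K(\mathcal B)=1-o(1)$, some instance $c_k\in\mathcal B$ assigns probability $1-o(1)$ to $E$. On that instance $E\cap\{\tau\le T\}$ is an error, and hence $\mathbb P(\tau\le T)\le\delta+o(1)$.

The quantity inside the floor in (9) is at least $(1-C\varepsilon)s^2(1-s^2)d^2/\gamma^2$. As $\tau$ is an integer, (a) follows.

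**Part (b).** Take $r=\gamma/(1-s-4\varepsilon)$, and consider two tolerances.

- If $\alpha=r(s+3\varepsilon)$, each $c_k\in\mathcal B$ has $\Gamma\ge\gamma$, and each $c\in\mathcal B_0$ has $\Gamma<0$.
- If $\alpha=r(1-2\varepsilon)$, each $c_k\in\mathcal B$ has $\Gamma>0$, and each $c\in\mathcal B_0$ has $\Gamma\le-\gamma$.

In both cases, reliability and Lemma 8(3) give
$$\mathbf P(\tau\le T,\ \text{verdict infeasible})\le\delta+o(1),\qquad\mathbf Q(\tau\le T,\ \text{verdict feasible})\le\delta+o(1).$$
By Lemma 10, both $\mathbf P(\tau\le T)$ and $\mathbf Q(\tau\le T)$ are at most $2\delta+o(1)$. Averaging yields an instance $c_k\in\mathcal B$ with this bound for the first tolerance, and an instance $c\in\mathcal B_0$ with this bound for the second. The quantity inside the floor in (9) is now at least
$$(1-C\varepsilon)\,\frac{s^2(1-s)}{1+s}\cdot\frac{d^2}{\gamma^2}.\qquad∎$$

## D From Cyclic Tests to Spherical Codes

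*Proof of Proposition 6.* Fix $s'\in(s,\frac{1+s}2)$, and put $r=\gamma/(1-s')\le1$ and $\alpha=rs'$. Take a code of size $\mathsf M(d,s)$. By (8), for large $d$ some rotation leaves at least half of the codewords with all coordinates at most $s$. Keep an even number $2k\ge\mathsf M(d,s)/2-1$ of these, and pair them up. From each pair, independently, put a uniformly chosen member in $\mathcal C_1$ and the other in $\mathcal C_0$.

Let $\mathcal X=\mathcal C_1\cup\{e_1,\dots,e_d\}$, with standard normal noise. The instance $A=rv^\top$ has $\Gamma=\gamma$ if $v\in\mathcal C_1$, and $\Gamma<0$ if $v\in\mathcal C_0$.

After $q=\lceil\kappa d/\gamma^2\rceil$ cycles, a sufficient statistic has law $P_v=\mathcal N(\sqrt{\lambda d}\,v,I)$, where $\lambda=qr^2/d\to\kappa/(1-s')^2$. Let $\bar P_b$ be the average of $P_v$ over $\mathcal C_b$. The assumed test declares feasibility within $q$ cycles with probability at least $1-2\delta$ on $\mathcal C_1$, and at most $\delta$ on $\mathcal C_0$. So for every split,
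$$\mathrm{TV}(\bar P_1,\bar P_0)\ge1-3\delta>0.\tag{13}$$

Let $g_v$ be the density of $P_v$ with respect to $Q=\mathcal N(0,(1+\lambda)I)$. Under $P_v$, the variable $\log g_v$ has mean $\frac d2\log(1+\lambda)$ and variance $O(d)$. With $M=(1+\lambda)^{d/2}e^{d^{2/3}}$, we therefore have $P_v(g_v>M)=o(1)$, uniformly in $v$.

The truncations $\bar g_v=g_v\mathbf 1\{g_v\le M\}$ are nonnegative and satisfy $\int\bar g_v^2\,dQ\le M$. Write the pairs as $(v_j,v_j')$, and let the independent signs $\omega_j$ encode the split. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{TV}(\bar P_1,\bar P_0)\le o(1)+\Big(\mathbb E\int\Big[\frac1k\sum_{j\le k}\omega_j(\bar g_{v_j}-\bar g_{v_j'})\Big]^2dQ\Big)^{1/2}\le o(1)+\sqrt{2M/k}.$$
Comparison with (13) gives $k=O(M)$. Hence $\limsup_d\mathsf M(d,s)^{2/d}\le1+\kappa/(1-s')^2$, and letting $s'\downarrow s$ completes the proof. ∎
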